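# Hardness of Market Share Analysis with Weak Brand Effect and Fixed-Price Rivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Huang study a Hotelling market in which a company's brand lowers its perceived price by $\beta\cdot(\text{Market Area})^q$. Some companies choose prices and the others keep theirs fixed. They state that a pure Nash equilibrium always exists with one feature and $q=1$. We prove three lower bounds for this case, with companies at least one unit apart.

First, for every $0<\beta<1/2$, one company's price can make $n$ fixed-price rivals pass through all $2^n$ patterns of survival. Second, for every sufficiently small rational $\beta>0$, it is NP-hard to decide whether some price of that company leaves two named rivals without customers. Third, for the same $\beta$, it is NP-hard to decide whether an exact pure equilibrium exists, even with only six price-setting companies. The first two results hold in the original model. The third allows fixed-price companies to lie between the price-setting ones.

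## 1. Introduction

Suppose that smartphones differ only in screen size and that buyers favor popular brands. When one maker raises its price, the maker of the next size gains customers. That maker's brand grows stronger, so it also takes customers from the maker beyond it, who may lose them all. A price increase can therefore drive a rival out. We ask how complicated such chain reactions can be.

We use the model of Fang and Huang [1]. Customers are spread uniformly on a line. Each minimizes price plus squared distance minus $\beta$ times the seller's market area. Without the brand term, raising a price can only bring rivals in. Demand is then concave while positive, $n$ rivals create at most $n$ breakpoints, and an equilibrium exists.

Theorem 7 of [1] asserts existence with the brand term too, and its proof argues that demand still bends downward at every breakpoint. We show that this structure is lost however weak the brand effect is. Companies are at least one unit apart throughout, and our contributions are the following.

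- **Exponentially many exits.** For $0<\beta<1/2$, with equal spacing and one price-setting company, every subset of $n$ rivals can occur as the surviving subset. Demand then bends upward at least $2^{n-2}$ times, so the above step of the proof in [1] fails (Theorem 2).
- **Hardness of predicting exit.** For small $\beta$, it is NP-hard to decide whether the single price-setting company can keep two named rivals out at once (Theorem 3).
- **Hardness of equilibrium existence.** For small $\beta$, it is NP-hard to decide whether six price-setting companies, placed among fixed-price rivals, have an exact pure equilibrium (Theorem 4).

In [1] the price-setting companies fill one interval, a choice that a footnote there attributes to ease of presentation. Theorems 2 and 3 keep this convention. Theorem 4 does not. The existence proof for $q=0$ works for any finite set of price-setting companies, so the hardness comes from the brand term.

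All our markets satisfy the no-wipe-out condition of [1]. Their market areas are unique and continuous in prices.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 analyzes market areas. Sections 5 and 6 treat exit and equilibrium. Full proofs follow the conclusion, in the appendix.

### 1.1 Notations

We write $a_+=\max(a,0)$ and use the supremum norm. Constants in $O,\Omega,\Theta$ depend on neither $\beta$ nor the input. From Section 5.2 on, $\beta$ is a fixed rational in $(0,\beta_0]$, where $\beta_0$ is a sufficiently small absolute constant.

## 2. Related Work

The model descends from Hotelling [2] and its quadratic version [3]. Caplin and Nalebuff [4] prove general existence results without a brand term. Grilo, Shy and Thisse [5] add a network term to the duopoly and obtain shared-market equilibria when it is weak. See [6] for a recent discussion.

Two familiar economic effects appear in our construction. Failure of quasiconcavity can destroy equilibrium [7]. Companies that jointly keep a rival out can have a continuum of equilibria, as Cumbul and Virág show for linear demand [8].

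Exponentially long solution paths are known for support vector machines [9] and the Lasso [10]. Composing folds is a standard way to create many linear pieces [11]. Hajiaghayi and Shin [12] obtain exponentially many price intervals in mixed equilibria of Bertrand networks.

The closest hardness result is by Sugishita and Carvalho [13]. They show that bilevel linear and pricing problems are NP-complete with one leader variable. They also encode many bits in one number and use separated scales, but they are free to design the follower's linear program. Here we choose only positions and prices on a line, and each company passes a single number to the next. We therefore encode the instance in the slopes of a composition of folds and compare two copies of it. We know of no earlier exponential or NP-hardness bound for the model of [1].

## 3. Model and Preliminaries

Companies $j\in\mathbb Z$ have increasing positions $x_j$. Consecutive gaps are bounded and at least $1$, and $0<\beta<1/2$. Finitely many *strategic* companies choose prices in $[0,P_{upper}]$. The others have fixed, bounded, nonnegative prices.

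**Definition 1 (Market area).** Customer $x$ sees the aggregate price $u_j+(x-x_j)^2$ at company $j$, where $u_j=P_j-\beta S_j$ is the *effective price*. The area $S_j$ is the length of the set on which $j$ is strictly cheapest. Company $j$ *survives* if $S_j>0$.

**Definition 2 (Nash equilibrium).** Strategic prices form an equilibrium if no strategic company can increase $W_i=P_iS_i$ by changing only its own price.

As an input, a market is a finite list of rational positions and prices, written in binary. It continues on each side with equally spaced companies at a common price.

The no-wipe-out condition of [1] requires $\beta$ to be below the harmonic mean of each company's two gaps. It holds here because that mean is at least $1$.

Our reductions start from the following fact.

**Theorem 1 ([14]).** Given $n$ triples in a set of $3m$ elements, it is NP-complete to decide whether some $m$ of them form an exact cover.

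## 4. Market Area Analysis

For $i<j$, company $i$ is cheaper than $j$ exactly to the left of
$$z_{ij}=\frac{x_i+x_j}{2}+\frac{u_j-u_i}{2(x_j-x_i)}.\tag{1}$$
In particular, the survivors' intervals are ordered by position.

**Lemma 1.** Prices determine a unique area vector, and $\|S-S'\|\le 2\|P-P'\|/(1-2\beta)$. This remains true if the brand term is omitted for some companies.

**Lemma 2.** Let $i<j$ survive at distance $D$. Let $f$ be the only company between them, at distance $d$ from $j$. Define the *margin* of $f$ as
$$\operatorname{mar}(f)=\frac{d\,u_i+(D-d)u_j}{D}+d(D-d)-P_f .$$
Then
$$S_f=\frac{\operatorname{mar}(f)_+}{2d(D-d)/D-\beta}.$$
The right boundary of $i$ is $z_{ij}-\frac dD S_f$, and the left boundary of $j$ is $z_{ij}+(1-\frac dD)S_f$.

Given a candidate survivor set $\mathcal A$, assign area zero to nonmembers and use (1) for the boundaries between consecutive members. We call the bounded solution of these equations the *linear solution for $\mathcal A$*.

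**Lemma 3.** Fix all prices except $P_i$.

(a) The linear solution is unique and affine in $P_i$. The prices at which $\mathcal A$ is the true survivor set form an interval.

(b) Let $i\in\mathcal A$. In the linear solution, $\Delta S_i=-M_i(\mathcal A)\Delta P_i$ with $M_i(\mathcal A)>0$. If $j,k$ are consecutive members at distance $D$, with $k$ farther from $i$, then $\Delta u_k=-r\Delta u_j$ for some $0<r\le2\beta/D$.

(c) Adding a company to $\mathcal A$ strictly increases $M_i(\mathcal A)$. If $\beta\le1/4$ and the neighbors of $i$ in $\mathcal A$ are at distances $D,D'$, then $M_i(\mathcal A)=\frac1{2D}+\frac1{2D'}+O(\beta)$.

Thus a price change travels along the survivors with alternating sign. Each entry or exit reverses its effect on every company farther away.

## 5. Market Exit when $q=1$

### 5.1 Repeated exit

**Theorem 2.** Let $0<\beta<1/2$, $n\ge2$ and $P_{upper}\ge n+3$. Place a company at every integer, with only company $0$ strategic. There are fixed prices and an interval $I$ of values of $P_0$ such that:

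(a) On $I$, all companies outside $\{1,\dots,n\}$ survive. Each subset of $\{1,\dots,n\}$ is the surviving subset on a subinterval of positive length.

(b) As $P_0$ increases through $I$, there are at least $2^{n-2}$ prices at which company $n$ exits and $\mathrm dS_0/\mathrm dP_0$ jumps upward.

By Lemma 3(a), $n$ companies that change status can produce at most $2^n$ subintervals. So part (a) is tight.

### 5.2 Hardness of predicting exit

A *link* is a map of one of two kinds:
$$\text{plain: }\ \varphi_k(y)=-y-c_k,\qquad\quad \text{folding: }\ \varphi_k(y)=\max(-y,\;y/t_k)-c_k ,$$
where $t_k\ge2/\beta$. Both kinds are $1$-Lipschitz.

**Lemma 4.** From an exact cover instance one can compute, in polynomial time, a rational $c\in(0,\beta^2]$ and two lists of at most $n+3$ links. Each list has $\sum|c_k|\le1$ and ends with $y\mapsto-y$. Their compositions $\Phi_R,\Phi_L$ satisfy:

(a) If $\Phi_R(x)\ge-c$ and $\Phi_L(-x)\ge-c$ for some real $x$, an exact cover exists.

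(b) If an exact cover exists, some $x$ with $|x|\le\beta^2$ has $\Phi_R(x)\ge c/2$ and $\Phi_L(-x)\ge c/2$. In these two evaluations, every folding link has an input of absolute value at least $c/2$. In each list, the number of links plus the number of folding links with positive input is odd.

We now realize links by companies. Each company will be either *regular* or a *switch*, with at most one switch between consecutive regular companies.

For a regular company $j$, let $S_j^0$ be half the distance between its regular neighbors. Its *base price* is $4+\beta S_j^0$. A switch at distances $d,d'$ from its regular neighbors has base price $4+dd'$. At base prices, regular companies have $u_j=4$ and $S_j=S_j^0$, and switches have margin zero.

The *offset* $p_j$ is the actual price minus the base price. Fixed prices have offset zero unless we say otherwise. For regular $j$ put
$$e_j=u_j-4=p_j-\beta(S_j-S_j^0).\tag{2}$$

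Set
$$T=2+\max_k t_k,\qquad \varepsilon=\frac{\beta c}{(n+4)T^2},\qquad H=\frac{\beta}{2\varepsilon},\qquad G=\varepsilon^{-(n+10)}.$$

**Definition 3 (Chain).** The chain of a list of $L\le n+4$ links with $\sum|c_k|\le1$ has fixed-price regular companies $a_0,\dots,a_L$ at spacing $H$, followed by an empty gap of length $G$. A folding link $k$ adds a fixed-price switch at distance $\beta(t_k+2)/2$ before $a_k$. For $k\ge1$, company $a_k$ and its switch, if any, have offset $-c_k\varepsilon^k$. A chain may run in either direction.

**Lemma 5.** Suppose that $a_0,\dots,a_L$ and the regular company after the gap survive and have $e=O(1)$. Then the boundary of $a_0$ facing $a_1$ is within $O(\varepsilon/\beta)$ of its base position.

Suppose also that $e_{a_0}=y_0+O(\varepsilon)$, and let $y_k=\varphi_k(y_{k-1})$. Then $|e_{a_k}/\varepsilon^k-y_k|\le c/10$. The switch of link $k$ survives if $y_{k-1}\ge c/2$, and does not if $y_{k-1}\le-c/2$.

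Attaching a chain to each side of one strategic company gives our first hardness result.

**Theorem 3.** Fix a rational $\beta\in(0,\beta_0]$. Given a market with one strategic company and two named fixed-price rivals, it is NP-hard to decide whether some price leaves both rivals with zero area.

## 6. Market Equilibrium when $q=1$

### 6.1 The market

The market has a center, two chains and two testers.

**Center.** Strategic regular companies $A,B$ lie at $-1,1$, with a fixed-price switch $f_0$ at $0$. The right and left chains of Lemma 4 start at $4$ and $-4$ and run outward.

**Tester.** After each chain's gap $G$ come six companies, with positions measured outward from the end of the gap.

| Company | $b_1$ | $E$ | $f$ | $b_2$ | $J$ | $b_3$ |
|---|---|---|---|---|---|---|
| Position | 0 | 1 | 3 | 5 | 9 | 10 |

Only $E$ and $J$ are strategic, and only $f$ is a switch. Its offset $p_f=O(\beta)$ is specified in Section 8.7. Fixed-price regular companies follow at $10+G,10+2G,\dots$.

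Any $P_{upper}\ge9$ will do, including one above all fixed prices. All gaps are at least $1$, and all fixed prices are positive.

**Lemma 6.** At all strategic prices, every area is within $O(1)$ of its base value. Every fixed-price regular company survives and has $e=O(\beta)$. A strategic company has area at least $1$ if it charges at most $5$, and area zero if it charges at least $9$.

### 6.2 Necessary conditions for equilibrium

**Lemma 7.** Every equilibrium has $e_A+e_B=0$. Conversely, if $e_A=-e_B=O(\beta)$, then $A$ and $B$ are best responding.

The center companies just keep $f_0$ out. They can share this task in a continuum of ways, which gives the chains a free input.

**Lemma 8.** Every equilibrium has $e_{a_L}\ge-c\varepsilon^L/4$ in both chains.

When this inequality fails, $J$ gains by cutting its price. The cut weakens $b_2$ enough to let $f$ enter, which weakens $b_2$ further.

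### 6.3 Existence of equilibrium

**Theorem 4.** Fix a rational $\beta\in(0,\beta_0]$. It is NP-hard to decide whether a single-feature market with $q=1$ and six strategic companies, not necessarily consecutive, has a pure Nash equilibrium.

*Proof (sketch; see Section 8.8).* The center feeds $x$ and $-x$ to the chains. The testers permit an equilibrium only if both outputs are nearly nonnegative, which forces an exact cover. Conversely, a cover supplies an $x$ that both testers accept. The parity in Lemma 4(b) ensures that $f_0$ bends each tester company's demand downward, so it creates no profitable deviation. ∎

Hence, for general strategic sets, no condition checkable in polynomial time characterizes existence unless P = NP.

## 7. Conclusion

A weak linear brand effect keeps market areas unique and continuous. Yet it allows exponentially many exits, and it makes exact questions about exit and equilibrium NP-hard.

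Our constructions use exponentially small price differences, and the reductions use exponentially large gaps. They do not show hardness for approximate equilibria of fixed accuracy. We also do not determine the complexity of equilibrium existence when the strategic companies fill one interval.

## 8. Appendix

### 8.1 Proofs of Lemmas 1–3

*Lemma 1.* A company of area $S$ has a boundary customer who pays at least $S^2/4-\beta S$. That customer's nearest company offers a price that is bounded above. So every area vector is bounded.

Given $u$, the areas are
$$V_i(u)=\Big(\inf_{j>i}z_{ij}-\sup_{j<i}z_{ji}\Big)_+ .$$
By (1), $V$ is $2$-Lipschitz. Hence $S\mapsto V(P-\beta S)$ is a contraction with factor $2\beta$, also when some brand terms are omitted. Both claims follow. ∎

*Lemma 2.* Put $\omega=2d(D-d)/D\ge1$. Equation (1) gives
$$\omega(z_{fj}-z_{if})=\operatorname{mar}(f)+\beta S_f,\qquad (D-d)z_{if}+d\,z_{fj}=Dz_{ij}.$$
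Since $i$ and $j$ survive, $S_f=(z_{fj}-z_{if})_+$. Solving gives the claims. ∎

*Lemma 3.* The contraction argument also applies to the linear equations. Their solution is the true one, with survivor set $\mathcal A$, exactly when two conditions hold: members have positive area, and no nonmember is cheaper than its two enclosing members at their common boundary. These are affine inequalities in $P_i$, which proves (a).

Number the members $0,1,2,\dots$ rightward from $i$, with gaps $D_0,D_1,\dots$ and right boundaries $R_0,R_1,\dots$. The recursion
$$g_k=\Big(2D_k-\frac{\beta}{1-\beta g_{k+1}}\Big)^{-1}\tag{3}$$
is a contraction on sequences in $[0,1]$. Its solution has $0<g_k\le1/D_k$. Substitution shows that
$$\Delta R_k=-g_k\Delta u_k,\qquad \Delta u_{k+1}=-\frac{\beta g_k}{1-\beta g_{k+1}}\,\Delta u_k$$
solve the linear equations to the right of $i$. Define $g_0'$ likewise on the left and put $\Gamma=g_0+g_0'$. Then $M_i=\Gamma/(1-\beta\Gamma)$. This proves (b) and the estimate in (c).

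Inserting a member after $k$ lowers $2D_k$ by at least $2$, while the fraction in (3) stays in $(0,1)$. So $g_k$ strictly increases. By (3), so do $g_{k-1},\dots,g_0$, and hence $M_i$. ∎

### 8.2 Proof of Theorem 2

Let $z=(n+1)/2$ and $p^0=1+\beta(n+2)/2$. Give company $n+1$ the price $p^0$, and give companies $j<0$ and $j>n+1$ the price $1+\beta$. For $1\le k\le n$ set
$$P_k=1+z^2-(z-k)^2+\pi_k,$$
where $\pi_n=0$ and $\pi_k=\eta(\beta/4n^2)^k$ for $k<n$.

If $\eta=0$ and $P_0=p^0$, companies $1,\dots,n$ tie at $z$ with zero area. All others have effective price $1$ and area at least $1$. Let $I$ have center $p^0$ and radius $(1-2\beta)/10$. For small $\eta>0$, Lemma 1 shows that those other companies survive throughout $I$.

Fix $w\subseteq\{1,\dots,n-1\}$. For $k=n,\dots,1$ define
$$\psi_k=\pi_k-\sum_{k<j\le n}2(j-k)S_j,\qquad S_k=\begin{cases}\psi_k/\beta,&k\in w,\\0,&k\notin w.\end{cases}$$
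Then $\psi_n=0$. Induction gives $\pi_k/2\le\psi_k\le\pi_k$ for $k<n$.

We show that these areas occur at some price. Keep $u_j=1$ for $j>n$, and write $x=z-\xi$. After subtracting a function of $\xi$ common to all companies, the aggregate prices are

- $2(n+1)\xi$ for company $n+1$;
- $\pi_k-\beta S_k+2k\xi$ for $1\le k\le n$;
- $u_0-1$ for company $0$.

Put $\xi_k=\sum_{k<j\le n}S_j$ and $h_k=\sum_{k<j\le n}2jS_j$, and choose $u_0=1+h_0$. For $k\in w$, the line of $k$ passes through $(\xi_k,h_k)$ and $(\xi_{k-1},h_{k-1})$. These lines and those of $n+1$ and $0$ form a concave lower envelope. For $k\notin w$, the line of $k$ lies $\psi_k$ above the supporting line of slope $2k$. So companies $1,\dots,n$ have the prescribed areas, and the area of $n+1$ is unchanged.

The negative companies adjust to the small change in $u_0$ by the recursion in Section 8.1, and all survive. We obtain the true area vector at the price $p_w=u_0+\beta S_0$. This price is interior to $I$ for small $\eta$.

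Let $\mathcal A_w$ be the survivor set at $p_w$. Near $p_w$, only company $n$ can change status. In the linear solution for $\mathcal A_w\cup\{n\}$, its area vanishes at $p_w$. By Lemma 3(b) and $\Delta u_n=-\beta\Delta S_n$, this area has nonzero slope of sign $(-1)^{|w|}$. Thus $n$ survives on exactly one side of $p_w$, which proves (a).

For the $2^{n-2}$ sets $w$ of odd size, $n$ exits as $P_0$ increases. By Lemma 3(c), $M_0$ then strictly decreases. This proves (b). ∎

### 8.3 Proof of Lemma 4

We use the standard encoding of exact cover as a subset product (see [14]). Assign the first $3m$ primes above $2/\beta$ to the elements. Let $t_k$ be the product of the primes in triple $k$, and let $\Pi$ be the product of all $3m$ primes. For $w\subseteq\{1,\dots,n\}$ put
$$\Lambda_w=(-1)^{n-|w|}\prod_{k\in w}t_k,\qquad \Lambda_*=(-1)^{n-m}\Pi .$$
Then $\Lambda_w=\Lambda_*$ exactly when $w$ is an exact cover. With $T=2+\max t_k$, all these integers have absolute value at most $\Lambda=\Pi T^n$.

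Let $c_k=\beta^2(3T)^{-k}$. Let $F$ be the composition of the folding links $(t_k,c_k)$ for $k=1,\dots,n$, in that order.

The inverse branches of link $k$ are $y_{k-1}=t_k(y_k+c_k)$ and $y_{k-1}=-(y_k+c_k)$. Both are valid when $y_k\ge-c_k$. Taking the first branch exactly for $k\in w$ gives an affine map $y_n\mapsto x_w+\Lambda_wy_n$. Every real $x$ satisfies $x=x_w+\Lambda_wF(x)$ for some $w$.

If $|y_n|\le c_n/2$, backward induction gives $c_k/2\le|y_{k-1}|\le c_{k-1}/2$ along every branch. Therefore
$$F(x_w+\Lambda_wy)=y\quad\text{for }|y|\le c_n/2,\qquad |x_w|\le\beta^2 .$$
For $w\ne w'$, the orbits of $x_w$ and $x_{w'}$ reach some link $k$ with opposite signs and sizes at least $c_k/2$. Links are $1$-Lipschitz, so $|x_w-x_{w'}|\ge c_n$.

Set $\delta=c_n/(10\Lambda)$, $\zeta=\delta/(10\Lambda)$ and $c=\zeta/(3T)$. Put $\Psi(y)=c-\max(-y,y/t_1)$ and
$$\Phi_R(x)=\Psi\big(F(x)+\sigma_R\big),\qquad \Phi_L(-x)=\Psi\big(F(x+\Lambda_*\delta)-\delta+\sigma_L\big),$$
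where $\sigma_R,\sigma_L\in\{c/2,-c/2\}$.

The map $\Psi$ is a folding link followed by $y\mapsto-y$. The constants added after $F$ are absorbed into its last link. The left list starts with the plain link $y\mapsto-y+\Lambda_*\delta$. So the lists have lengths $L=n+2$ and $L=n+3$. On each side, choose the sign of $\sigma$ so that $L+m+\mathbf 1_{\sigma>0}$ is odd.

If $w$ is an exact cover, take $x=x_w$. The input to $\Psi$ is then $\sigma$ on each side, and (b) follows.

For (a), note that $\Psi(y)\ge-c$ implies $|y|\le2cT$. So for some $w,w'$ and some $|y|,|y'|\le\zeta$,
$$x=x_w+\Lambda_wy,\qquad x+\Lambda_*\delta=x_{w'}+\Lambda_{w'}(\delta+y').$$
Hence $|x_w-x_{w'}|\le2\Lambda(\delta+\zeta)<c_n$, and $w=w'$. It follows that $|\Lambda_w-\Lambda_*|\delta\le2\Lambda\zeta<\delta$. The integers $\Lambda_w$ and $\Lambda_*$ are therefore equal. ∎

### 8.4 Proof of Lemma 5

Put $\tilde y_k=e_{a_k}/\varepsilon^k$. For a folding link, let $\tau_k=t_k+2$ and let $s_k$ be $\beta/\varepsilon^k$ times the area of its switch. For a plain link, let $\tau_k=s_k=0$.

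Take the chain to run rightward. By Lemma 2, the displacements of the left and right boundaries of $a_k$, multiplied by $\beta/\varepsilon^k$, are
$$\ell_k=\varepsilon\tilde y_k-\tilde y_{k-1}+(1-\tau_k\varepsilon)s_k\qquad(k\ge1),$$
$$\rho_k=\varepsilon\big(\varepsilon\tilde y_{k+1}-\tilde y_k-\tau_{k+1}\varepsilon s_{k+1}\big)\qquad(k<L).$$
The final gap gives $\rho_L=O(\varepsilon^{-L}/G)=O(\varepsilon)$.

Let $Y$ be one plus the maximum of all $|\tilde y_k|$ and $s_k$, and put $\theta=T^2\varepsilon Y$. By (2),
$$\tilde y_k=-c_k+\ell_k-\rho_k=-c_k-\tilde y_{k-1}+s_k+O(\theta).\tag{4}$$
For a folding link, Lemma 2 also gives
$$(\tau_k-1-\tau_k^2\varepsilon)s_k=\big(\tau_k\tilde y_{k-1}+(1-\tau_k\varepsilon)\tilde y_k+c_k\big)_+ .$$
Substituting (4) leaves two cases.

- If $s_k>0$, then $s_k=(1+1/t_k)\tilde y_{k-1}+O(\theta)$. In particular $\tilde y_{k-1}\ge-O(\theta)$.
- If $s_k=0$, then $\tilde y_{k-1}\le O(\theta)$.

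In both cases, and for plain links, (4) becomes $\tilde y_k=\varphi_k(\tilde y_{k-1})+O(\theta)$.

Since $\sum|c_k|\le1$, we get $Y\le O(1)+O(L\theta)\le O(1)+O(\beta c)Y$. So $Y=O(1)$ and $\rho_0=O(\varepsilon)$. Links are $1$-Lipschitz, so $|\tilde y_k-y_k|=O(\beta c)\le c/10$. The two cases above now give the status of each switch. ∎

### 8.5 Proof of Theorem 3

Place a strategic regular company $B$ at $0$, with $P_{upper}\ge9$. Start the two chains at $\pm2$, and continue beyond them with regular companies at spacing $G$. Modify the lists of Lemma 4 in two ways.

- Begin the left list with an extra link $y\mapsto-y$.
- Replace the last link of each list by the folding link $(t_1,0)$. The two new switches are the named rivals.

For $P_B\le9$, Lemma 1 keeps all areas within $O(1)$ of their base values. Fixed-price regular companies have base area at least $H/2$, so they survive and have $e=O(\beta)$. By (1), $B$ exits before its price reaches $9$. Further increases change no area, so we consider only prices up to its exit.

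Equations (1) and (2) and Lemma 5 give $e_{a_0}=\beta(e_{a_0}-e_B)/4+O(\varepsilon)$ on both sides. Thus $e_{a_0}=x+O(\varepsilon)$, where $x=-\beta e_B/(4-\beta)$. By continuity, $x$ takes every value in $[-\beta^2,\beta^2]$.

The inputs to the last links are $-\Phi_R(x)$ and $-\Phi_L(-x)$. If both rivals are out, Lemma 5 shows that both inputs are below $c/2$, and Lemma 4(a) gives an exact cover. If a cover exists, Lemma 4(b) gives an $x$ at which both inputs are at most $-c/2$, so both rivals are out.

All numbers have polynomially many bits, and Theorem 1 finishes the proof. ∎

### 8.6 Proofs of Lemmas 6 and 7

*Lemma 6.* First let all strategic prices lie in $[0,9]$. Lemma 1 gives the bound on areas. The effective price of each fixed-price company is therefore within $O(\beta)$ of its base value. Fixed-price regular companies other than $b_2$ have base area at least $H/2$, so they survive.

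Now evaluate (1), up to errors $O(\beta)$. In tester coordinates, $b_2$ always keeps $[7/2,13/2]$. At a price of at most $5$, company $E$ keeps $[1,11/4]$ and company $J$ keeps $[57/8,9]$. Likewise $B$ keeps $[5/4,7/3]$, and $A$ is symmetric.

At price $9$, the two adjacent fixed-price companies leave a strategic company no customers. Raising that price further changes no area. ∎

Each strategic company can thus earn at least $5$. In equilibrium it survives, with a price between a positive absolute constant and $9$, and strictly below $9$. Only finitely many companies can change status, so its demand has finitely many linear pieces.

*Lemma 7.* The margin of $f_0$ is $(e_A+e_B)/2$. When $A$ and $B$ survive,
$$S_A+S_B=5-\tfrac16(e_A+e_B)-S_{f_0}+O(\beta),\qquad P_A+P_B=8+e_A+e_B+O(\beta).$$

Consider an equilibrium with negative margin. By Lemma 3(c), all one-sided demand slopes of $A$ and $B$ are $-5/12+O(\beta)$. Optimality gives $S_A+S_B\le10/3+O(\beta)$, whereas the display gives at least $5-O(\beta)$.

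With positive margin, the slopes are $-2/3+O(\beta)$. Optimality gives $S_A+S_B\ge16/3-O(\beta)$, whereas the display gives at most $5+O(\beta)$. So the margin is zero.

Conversely, let $e_A=-e_B=O(\beta)$. Then $P_B=4+O(\beta)$ and $S_B=5/2+O(\beta)$. By Lemma 1, changing $P_B$ by $\Delta$ changes $e_A+e_B$ by $(1+O(\beta))\Delta$. So, while $B$ survives, $f_0$ survives exactly when $\Delta>0$. The change in revenue is at most
$$\Delta\big(\tfrac52-\tfrac83+O(\beta)\big)\ \text{ if }\Delta>0,\qquad |\Delta|\big(\tfrac53-\tfrac52+O(\beta)\big)\ \text{ if }\Delta<0 .$$
Both are negative. The same argument applies to $A$. ∎

### 8.7 Proof of Lemma 8

**The tester's equations.** Let $v=e_{a_L}$, and let $v'$ be the value of $e$ for the company at $10+G$. Both gaps of that company have length $G$, so $v'=O(1/G)$. Put $v_0=c\varepsilon^L/4$. Our choice of $G$ gives $Gv_0\ge\beta^{-3}$.

While $E$ and $J$ survive, the five regular tester companies satisfy (2) and
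$$S_j=S_j^0+\sum_{k}\frac{e_k-e_j}{2|x_k-x_j|}-\frac{S_f}{2}\,\mathbf 1_{j\in\{E,b_2\}},\qquad S_f=\frac{\big(\frac12(e_E+e_{b_2})-p_f\big)_+}{2-\beta}.$$
Here $k$ runs over the two regular neighbors of $j$.

Treat $v$ and $v'$ as parameters. Let hats denote the solution of the equations for the five regular companies with $S_f$ set to zero. It is affine in $P_E,P_J,v/G,v'/G$, with coefficients $O(1)$. Put $h=\frac12(\hat e_E+\hat e_{b_2})-p_f$.

We solve by iteration, each round contributing a factor $O(\beta)$. A unit increase in $P_J$ changes $\hat e_{b_2}$ by $-\beta/8+O(\beta^2)$. A unit increase in $v/G$ changes $\hat e_{b_1}$ by $-\beta/2+O(\beta^2)$. The resulting partial derivatives are:

| | $P_E$ | $P_J$ | $v/G$ |
|---|---|---|---|
| $\hat S_E$ | $-\mu_E$ | $O(\beta)$ | $-\beta/4+O(\beta^2)$ |
| $\hat S_J$ | $O(\beta)$ | $-\mu_J$ | $O(\beta^2)$ |
| $h$ | $1/2+O(\beta)$ | $-\beta/16+O(\beta^2)$ | $O(\beta^2)$ |

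Both $\mu_E$ and $\mu_J$ equal $5/8+O(\beta)$.

Each unit of $S_f$ raises $e_E$ and $e_{b_2}$ by $\beta/2+O(\beta^2)$, and so raises $S_J$ by $\beta/16+O(\beta^2)$. Hence the margin of $f$ has the sign of $h$, we have $S_f=(1/2+O(\beta))h_+$, and
$$S_J=\hat S_J+\kappa h_+,\qquad \kappa=\beta/32+O(\beta^2).\tag{5}$$
The demand of $J$ is thus the maximum of two lines. Their slopes are $-\mu_J$ and $-\mu'$, where $\mu'-\mu_J=\Theta(\beta^2)$ is positive.

Suppose $E$ or $J$ changes its price by $\Delta$. Applying Lemma 3(b) on each linear piece shows that every effective price outside the tester changes by $O(|\Delta|/G)$. So holding $v$ and $v'$ fixed causes an error of only $O(G^{-2}|\Delta|)$ in tester areas and in $h$.

**The choice of $p_f$.** Let $P^*(v)$ solve $\hat S_i=\mu_iP_i$ for $i=E,J$, with $v'=0$. This system has matrix $\frac54 I+O(\beta)$ and does not involve $p_f$. Both prices are $4+O(\beta)$. Their derivatives in $v/G$ are $-\beta/5+O(\beta^2)$ for $E$ and $O(\beta^2)$ for $J$.

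Let $h^*(v)$ be the value of $h$ at this solution, and define
$$Q(v)=h^*(v)+\nu P_J^*(v),\qquad \nu=\frac{(\sqrt{\mu'}-\sqrt{\mu_J})^2}{\kappa}=\Theta(\beta^3).$$
Choose a rational $p_f$ with $|Q(0)|\le G^{-2}$. This takes polynomial time, since it requires only linear systems of constant size and one approximate square root. It gives $p_f=O(\beta)$ and
$$Q(v)=-\big(\beta/10+O(\beta^2)\big)\frac vG+O(G^{-2}).\tag{6}$$

With $P_E=P_E^*$, the maximum of $P_J(\hat S_J+\kappa h)$ is attained at a price $4+O(\beta)$. It equals
$$W'(v)=\frac{\big((\mu_J+\mu')P_J^*+\kappa h^*\big)^2}{4\mu'}=\Big(\sqrt{\mu_J}\,P_J^*+\frac{\kappa Q(v)}{2\sqrt{\mu'}}\Big)^2 .$$
By (6) and $Gv_0\ge\beta^{-3}$,
$$W'(v)-\mu_J(P_J^*)^2\ \begin{cases}\ \ge\ \Omega(\beta^{-1}G^{-2}),&v\le-v_0,\\ \ \le\ -\Omega(\beta^{-1}G^{-2}),&v\ge v_0.\end{cases}\tag{7}$$
For small $\beta$, these differences dominate all errors of size $O(G^{-2})$.

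**Equilibrium conditions.** Consider an equilibrium.

If $h>0$, then $f$ survives and $e_E\ge-O(\beta)$. So $P_E\ge4-O(\beta)$ and $S_E\le5/2+O(\beta)$. The demand slope of $E$ is $-3/4+O(\beta)$, so a small price cut is profitable. This is a contradiction.

If $h=0$, optimality of $J$ and (5) give
$$\mu'P_J-O(G^{-2})\le S_J\le\mu_JP_J+O(G^{-2}).$$
This is impossible, because $(\mu'-\mu_J)P_J=\Omega(\beta^2)$.

So $h<0$, and the first-order conditions give $(P_E,P_J)=P^*(v)+O(G^{-2})$. Company $J$ earns $\mu_J(P_J^*)^2+O(G^{-2})$. By (5), it can earn at least $W'(v)-O(G^{-2})$. Hence (7) rules out $v\le-v_0$. ∎

### 8.8 Proof of Theorem 4

The market of Section 6.1 can be computed in polynomial time. We show that it has an equilibrium exactly when an exact cover exists.

Suppose that $A$ and $B$ survive and $e_A=-e_B$. Put $x=-\beta e_B/(6-\beta)$. Equations (1) and (2) and Lemma 5 give
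$$e_{a_0}=x+O(\varepsilon)\ \text{ on the right},\qquad e_{a_0}=-x+O(\varepsilon)\ \text{ on the left}.\tag{8}$$

**An equilibrium gives a cover.** By Lemma 7, (8) applies. Lemmas 5 and 8 show that $\Phi_R(x)$ and $\Phi_L(-x)$ are at least $-c/4-c/10$. Lemma 4(a) gives an exact cover.

**A cover gives candidate prices.** Take $x$ from Lemma 4(b), and fix $e_B=-e_A=-(6-\beta)x/\beta=O(\beta)$.

Let $P\in[3,5]^4$ list the four strategic tester prices. Apply Lemma 1 with the brand terms of $A,B$ omitted and their prices set to $u_A,u_B$. This gives areas that are continuous in $P$. They are the true areas once we set $P_A=u_A+\beta S_A$ and $P_B=u_B+\beta S_B$, both of which are $4+O(\beta)$.

By (8) and Lemma 5, both testers have $v\ge v_0$, and the set of surviving chain switches does not depend on $P$. Let $\mathcal A$ consist of these switches and all regular companies.

Across a gap of length $G$, recursion (3) gives $g=1/(2G)+O(G^{-2})$. Holding the effective price beyond the gap fixed corresponds to $g=1/(2G)$. So $M_i(\mathcal A)=\mu_i+O(G^{-2})$ for the four strategic tester companies.

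Map $P$ to the solution $P'$ of the four equations
$$\hat S_i\big(P',v(P),v'(P)\big)=M_i(\mathcal A)\,P_i' .$$
This map is continuous and has values $4+O(\beta)$, so Brouwer's theorem gives a fixed point $P$. In each tester it equals $P^*(v)+O(G^{-2})$.

By (6), $Q(v)<0$, and so $h\le-\Omega(\beta^3)$. Neither tester switch survives, and $f_0$ has margin zero. The survivor set is therefore $\mathcal A$, and $S_i=M_i(\mathcal A)P_i$ for the four companies.

**No deviation is profitable.** Lemma 7 covers $A$ and $B$. Let $i\in\{E,J\}$ move to a price $p$ at which it survives, and write $M=M_i(\mathcal A)$.

Effective prices outside its tester change by $O(1/G)$. So the chain switches keep their status by Lemma 5, and the other tester's switch stays out. The other regular companies survive by Lemma 6. The survivor set can thus differ from $\mathcal A$ only by gaining $f_0$ or the switch $f$ of this tester.

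*Case $p>P_i$.* Lemma 3(c) gives $S_i\le M(2P_i-p)$. Revenue is at most $Mp(2P_i-p)\le MP_i^2$, which is the current revenue.

*Case $p<P_i$, before $f$ enters.* Consider the linear solution for $\mathcal A$. If $s$ switches survive in this chain, the nearer center company is $L+s+3$ steps from $E$ and $L+s+5$ steps from $J$. Both numbers are even by Lemma 4(b).

By Lemma 3(b), the effective price of that center company falls, and the effective price of the other rises by less. The margin of $f_0$ becomes negative. So the linear solution is the true one until $f$ enters, and revenue is again $Mp(2P_i-p)\le MP_i^2$.

*Case $p<P_i$, after $f$ enters.* By the table in Section 8.7, $h$ decreases as $E$ lowers its price and increases as $J$ does. So this case occurs only for $J$. By (5), its revenue is at most $W'(v)+O(G^{-2})$. Since $v\ge v_0$, (7) shows that this is below its current revenue $\mu_J(P_J^*)^2+O(G^{-2})$.

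The candidate prices are therefore an equilibrium. Theorem 1 completes the proof. ∎
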